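# Learning Set Functions with Limited Complementarity within a Constant Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider PMAC-learning of monotone set functions of supermodular width $d$ under product distributions. Zhang (2019) achieved approximation factor $O((d+1)^2\log(1/\varepsilon))$ for Lipschitz functions with minimum nonzero value 1. We remove both assumptions and the dependence on $\varepsilon$. For fixed $d$ and $\gamma>0$, polynomially many samples give factor $d+2+\gamma$, and value queries make the learner run in polynomial time. For $d\ge2$, no factor below $(d+3)/4$ is possible. From random samples alone, we obtain factor $O((d+1)\log(1/\varepsilon))$ in polynomial time and factor $1+\gamma$ in time $n^{O(\log(1/\varepsilon))}$. For $d\ge1$, statistical query algorithms need complexity $n^{\Omega(\log(1/\varepsilon))}$ to reach any constant factor.

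## Introduction

A seller who prices bundles from past sales must predict a buyer's value for bundles she has never offered. Some goods are worth more together than apart, so the valuation need not be submodular. Often only a few goods at a time are responsible for such an effect. The supermodular width of Chen, Teng, and Zhang (2019) measures how many.

Extending a theorem of Balcan and Harvey (2011), Zhang (2019) showed that Lipschitz functions of width $d$ with minimum nonzero value 1 are learnable under product distributions. His learner identifies the zeros of the function and predicts one constant everywhere else. Unless the mean is large, its factor is $O((d+1)^2\log(1/\varepsilon))$, where $\varepsilon$ is the fraction of bundles on which it may fail. So the predictions become less precise as we ask for them to be more reliable. This leads us to ask:

*With polynomially many samples, can the approximation factor depend on the degree of complementarity alone?*

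We show that it can, and we determine the dependence up to a factor of 4.

**Theorem 1 (Main Theorem (Informal)).** *Under product distributions, polynomially many samples suffice to learn every monotone nonnegative function of fixed width $d$ within any fixed factor above $d+2$. For $d\ge2$, they do not suffice for any factor below $(d+3)/4$.*

Our conventions are as follows.

- Set functions are monotone and nonnegative, with ground set $[n]$ and $n\ge2$. We write $f(S|T)=f(S\cup T)-f(T)$.
- $\mu$ is an unknown product distribution that includes element $v$ with probability $p_v$.
- $D=d+1$, and $\mathcal T$ is the family of sets of size at most $D$, including $\emptyset$. Thus $|\mathcal T|\le2n^D$.
- $0<\gamma\le1$, $0<\varepsilon\le1/10$ and $0<\delta\le1/2$. Arithmetic and rounding on labels take unit time.

### PMAC-Learning

**Definition 1 (Balcan and Harvey 2011).** A learner receives independent samples $(X,f(X))$ with $X\sim\mu$. It *PMAC-learns* a class with factor $\alpha$ if, for every $f$ in the class, with probability at least $1-\delta$ its output $h$ satisfies
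$$\Pr_{X\sim\mu}[h(X)\le f(X)\le\alpha h(X)]\ge1-\varepsilon.$$

We do not require $h$ to belong to the class, and we state sample and time bounds separately. A *value query* returns $f(S)$ for a set $S$ chosen by the learner. Queries are used only where stated, and $h$ never makes them.

### Classes of Set Functions

**Definition 2 (Chen, Teng, and Zhang 2019).** A set $T$ is *supermodular* if some $v$ and $S$ satisfy $f(v|S\cup T)>f(v|S\cup T')$ for every $T'\subsetneq T$. The function has *width at most $d$* if no supermodular set has more than $d$ elements.

Let $\mathcal G_d$ be the class of all monotone nonnegative functions of width at most $d$. It contains those of supermodular degree at most $d$ (Feige and Izsak 2013). Zhang's class $\mathcal F_d\subseteq\mathcal G_d$ further requires marginals at most 1 and minimum nonzero value 1.

### Our Results and Techniques

The table compares the upper bounds. It omits the dependence on $\delta$, and exponents may depend on $d$ and $\gamma$.

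| Result | Class | Factor | Samples | Time |
|---|---|---|---|---|
| Zhang (2019) | $\mathcal F_d$ | $O(D^2\log\frac1\varepsilon)$ | $O(n^2+Dn^D\log n/\varepsilon)$ | polynomial |
| Theorem 2 | $\mathcal G_d$ | $d+2+\gamma$ | polynomial | polynomial with value queries |
| Theorem 4 | $\mathcal G_d$ | $O(D\log\frac1\varepsilon)$ | $O(n^D/\varepsilon)$ | polynomial |
| Theorem 5 | $\mathcal G_d$ | $1+\gamma$ | $n^{O(\log(1/\varepsilon))}$ | $n^{O(\log(1/\varepsilon))}$ |

**The combinatorial subtask.** We certify that $f(X)$ is small by exchanging pieces of $X$ for the pieces of a reference chain $R_0\subseteq\dots\subseteq R_r$. The chain need not lie inside $X$. The resulting test stores only the marginals of small sets along the chain.

**The statistical subtask.** The natural chain for $X$ is its own greedy chain, but there can be $n^{\Omega(r)}$ such chains, and $r$ is of order $\log(1/\varepsilon)$. Our main step replaces each greedy piece by a conditionally independent copy and skips a few pieces at random. The new chain carries only $O(\log(1/\varepsilon))$ bits of information about $X$, whatever $n$ is. Hence one chain serves a $\mathrm{poly}(\varepsilon)$ fraction of the sets.

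**Hardness.** We encode an arbitrary hypergraph in a function of width $d$, which gives the lower bound on the factor (Theorem 3). We also show that efficient statistical query algorithms achieve no constant factor, even for $d=1$ (Theorem 6).

**Limitations.** Without value queries, the learner of Theorem 2 uses exhaustive search, and Theorem 6 is evidence that it cannot be made efficient. The constants in the exponents of Theorems 2 and 5 are $\exp(\mathrm{poly}(D/\gamma))$. We do not determine the exact optimal factor.

### Additional Related Work

Feldman and Vondrák (2016) PMAC-learn submodular and XOS functions with factor $1+\gamma$. Feldman, Kothari, and Vondrák (2017) note that this approach extends to self-bounding functions, which include $\mathcal F_d$. These learners are for the uniform distribution, and their bounds are at least exponential in $1/\varepsilon$. Feldman and Kothari (2014) obtain polynomial bounds for coverage functions under the uniform distribution.

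Fixing a few elements so that all remaining marginals are small is an idea used by Gupta et al. (2011) for submodular functions. Our greedy records are also relatives of the fingerprints of Kleitman and Winston (1982). Other borrowed ideas are credited where they appear.

## The Combinatorial Subtask: Certifying Small Values

Fix $f\in\mathcal G_d$. The largest gain that a small part of $Z$ offers to $R$ is
$$\tau(Z|R)=\max\{f(T|R):T\in\mathcal T,\ T\subseteq Z\}.$$
Let $\prec_R$ order $\mathcal T$ by decreasing $f(T|R)$, with ties broken in a fixed way. Let $G_R(Z)$ be the first member of $\mathcal T$ contained in $Z$. It attains $\tau(Z|R)$.

**Lemma 1 (Chen, Teng, and Zhang 2019).** *If $U\subseteq Z$ and $v\in Z$, then $f(v|R\cup U)\le\tau(Z|R)$.*

*Proof.* While $|U|>d$, the set $U$ is not supermodular, so we can pass to a proper subset without lowering the marginal. Once $|U|\le d$, we have $f(v|R\cup U)\le f(U\cup\{v\}|R)\le\tau(Z|R)$. □

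In particular, $g(X)=\max\{f(T):T\in\mathcal T,\ T\subseteq X\}$ satisfies
$$g(X)\le f(X)\le(n+1)g(X).\tag{1}$$

**Lemma 2 (Exchange).** *Let $\emptyset=R_0\subseteq\dots\subseteq R_r$ and $X=X_0\supseteq\dots\supseteq X_r$, with $|X_{j-1}\setminus X_j|\le D$ for all $j$. Then*
$$f(X)\le f(R_r\cup X_r)+D\sum_{j=1}^r\tau(X_{j-1}|R_{j-1}).$$

*Proof.* Add the elements of $X_{j-1}\setminus X_j$ to $R_{j-1}\cup X_j$ one at a time. Lemma 1 and monotonicity give
$$f(R_{j-1}\cup X_{j-1})\le f(R_j\cup X_j)+D\tau(X_{j-1}|R_{j-1}).$$
Now sum over $j$. □

We turn this inequality into a test with a short description. Set
$$L=\ln\frac1\varepsilon,\qquad\eta=\frac{\gamma}{20D},\qquad\kappa=\frac{\eta^5}{1024D^3},\qquad r^*=\lceil L\rceil\lceil e^{2/\kappa}\rceil.$$
An integer $r$ is *admissible* if $L\le r\le r^*$. For such $r$, put
$$b=8D^2r,\qquad\sigma=\frac{4\kappa}{\eta r},\qquad\lambda=e^{-b/\eta^2}.$$
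Substitution gives
$$r\sigma\le\eta,\qquad e^{-\eta^2/(4D\sigma)}=\lambda^8,\qquad\varepsilon^{O_{d,\gamma}(1)}\le\lambda\le\frac{\varepsilon\eta^2e^{-b}}{128}.\tag{2}$$
The sum of $\kappa/r$ over admissible $r$ exceeds 2. Therefore:

$(\ast)$ If $x_j\ge0$ and $\sum_jx_j\le2$, then $x_{r+1}\le\kappa/r=\eta\sigma/4$ for some admissible $r$.

**Definition 3 (Tests).** A *test* of admissible length $r$ at scale $t>0$ has an order $\prec_j$ on $\mathcal T$ and a cost function $c_j$ on $\mathcal T$ for each $1\le j\le r+1$. The allowed costs are $\infty$ and the multiples of $\sigma t$ in $[0,2t]$.

A *run* on $X$ is a sequence $X=X_0\supseteq\dots\supseteq X_r$ with $X_{j-1}\setminus X_j\subseteq T_j$, where $T_j$ denotes the $\prec_j$-first member of $\mathcal T$ contained in $X_{j-1}$. The test *accepts* $X$ if some run satisfies
$$\sum_{j=1}^rc_j(T_j)\le(1+5\eta)t\qquad\text{and}\qquad c_{r+1}(T_{r+1})\le\sigma t.$$
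The *test of a chain* $R_0\subseteq\dots\subseteq R_r$ takes $\prec_j$ to be $\prec_{R_{j-1}}$, and takes $c_j(T)$ to be $f(T|R_{j-1})$ rounded up to an allowed cost.

We identify a test with the family of sets it accepts. There are $\exp(O_{d,\gamma}(Ln^D\log(nL)))$ tests at each scale. A set has at most $2^{Dr}$ runs, so a test can be evaluated in time $\mathrm{poly}(n,1/\varepsilon)$.

## The Statistical Subtask: Sharing Certificates

A test does not check the term $f(R_r\cup X_r)$ in Lemma 2. We control that term by concentration, and then show that one test accepts many sets.

### Concentration without a Lipschitz Assumption

For a nonempty family $\mathcal A$, let
$$\rho(X,\mathcal A)=\sup_{w\ge0,\ \|w\|_2=1}\ \min_{Y\in\mathcal A}w(X\triangle Y).$$
Talagrand's inequality (1995) states that $\mu(\mathcal A)\,\mu(\rho(X,\mathcal A)\ge u)\le e^{-u^2/4}$ for $u\ge0$. We apply it with a variant of the weights in Lemma 2 of Zhang (2019).

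**Lemma 3.** *Fix a set $R$ and numbers $a\ge0$, $s>0$, $0<\theta<1$. Let $\mathcal A=\{Y:f(R\cup Y)\le a\}$. Let $\mathcal B$ consist of the sets $X$ containing some $Z$ for which $F=f(R\cup Z)$ satisfies $F>0$, $a\le(1-\theta)F$ and $\tau(Z|R)\le sF$. Then*
$$\mu(\mathcal A)\mu(\mathcal B)\le e^{-\theta^2/(4Ds)}.$$

*Proof.* Take such $X$ and $Z$. Partition $Z$ greedily into nonempty blocks $B_1,B_2,\ldots\in\mathcal T$, where $B_i\subseteq Z\setminus B_{<i}$ maximizes the gain $g_i=f(B_i|R\cup B_{<i})$. Set $w_v=\min(g_1,g_i)$ for $v\in B_i$, and $w_v=0$ outside $Z$. Then $\|w\|_\infty\le sF$ and $\|w\|_1\le DF$, so $\|w\|_2\le F\sqrt{Ds}$.

Given $Y\in\mathcal A$, add the elements of $Z\setminus Y$ to $R\cup(Z\cap Y)$ in block order. When $v\in B_i$ is added, all earlier blocks are present. By Lemma 1 its marginal is at most $g_i$ and at most $g_1$. Hence
$$w(X\triangle Y)\ge w(Z\setminus Y)\ge F-a\ge\theta F.$$
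So $\rho(X,\mathcal A)\ge\theta/\sqrt{Ds}$, and Talagrand's inequality applies. □

### Greedy Records

Deleting an element that is almost always present would reveal which element was deleted. To avoid this, we give each element a geometric number of copies, much as in the resampling tables of Moser and Tardos (2010).

Assume for now that $0<p_v<1$ for all $v$. For a multiset $K\in\mathbb N^n$, write $p^K=\prod_vp_v^{K_v}$. Define the distribution $\hat\mu(N)=p^N\prod_v(1-p_v)$ on multisets. The support of $N\sim\hat\mu$ has law $\mu$, and $\hat\mu(N+K)=p^K\hat\mu(N)$.

Fix a family $A$ with $\mu(A)>\varepsilon$. The *greedy process on $A$* draws $N_0$ from $\hat\mu$ conditioned on $\operatorname{supp}N_0\in A$, and sets $R_0=\emptyset$. Step $j$ computes
$$T_j=G_{R_{j-1}}(\operatorname{supp}N_{j-1}),\qquad\tau_j=f(T_j|R_{j-1}),\qquad N_j=N_{j-1}-T_j.\tag{3}$$
It then tosses an independent coin.

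- With probability $\eta$ the step is *skipped*: $W_j=\bot$ and $R_j=R_{j-1}$.
- Otherwise it is *kept*: $W_j=T_j$ and $R_j=R_{j-1}\cup T_j$.

The *record* is $H_j=(W_1,\dots,W_j)$. For a possible record $H$ of length $r$, let $P(H)=\Pr[H_r=H]$, and let $K=K(H)$ be the multiset sum of its kept entries. For every family $\mathcal Z$,
$$\Pr[H_r=H,\ \operatorname{supp}(N_0-K)\in\mathcal Z]\le\varepsilon^{-1}p^K\mu(\mathcal Z).\tag{4}$$

The next proof combines an encoding argument, in the style of Alweiss et al. (2021) and Park and Pham (2024), with the splitting argument of Bollobás and Thomason (1987).

**Lemma 4 (Counting Records).** *For admissible $r$,*
$$\mathbb E\big[(p^{K(H_r)}/P(H_r))^{1/2}\big]\le e^{b/2}.$$
*The same holds for the process that never skips.*

*Proof.* Let $\mathcal E_H$ consist of the multisets $Z$ such that $K+Z\le N_0$ for some start $N_0$ that can produce $H$. This family is closed downward, and $P(H)\le e^Lp^K\hat\mu(\mathcal E_H)$.

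Let $\nu$ be the product distribution with coordinates $\nu_v(z)=\sqrt{1-p_v}\binom{2z}{z}(p_v/4)^z$. The generating function of $\nu_v$ is $\sqrt{(1-p_v)/(1-p_vx)}$, so the sum of two independent draws from $\nu$ has law $\hat\mu$. Downward closure gives $\hat\mu(\mathcal E_H)\le\nu(\mathcal E_H)^2$. Also $\nu_v(z+1)\ge(p_v/2)\nu_v(z)$. The expectation is therefore
$$\sum_H(P(H)p^K)^{1/2}\le e^{L/2}\sum_Hp^K\nu(\mathcal E_H)\le e^{L/2}2^{Dr}\sum_H\nu(K+\mathcal E_H).$$

We claim that a multiset $M$ belongs to $K+\mathcal E_H$ for at most $2^r(D+1)^{(D+1)r}$ records $H$. Suppose $K\le M\le N_0=K+N_r+J$, where $N_0$ produces $H$ and $J$ is the sum of the skipped sets. Write $M=K+Z'+J'$ with $Z'\le N_r$ and $J'\le J$. Then $|J'|\le Dr$.

A decoder is given $M$ and the positions of the skips, and recovers the kept entries in order. Just before recovering the kept entry $T_j$, it knows $R_{j-1}$ and holds a multiset $V+J''$. Here $J''\le J'$, and $V$ is $Z'$ plus the kept entries from step $j$ onward. Note that $T_j\le V\le N_{j-1}$. The decoder computes $T=G_{R_{j-1}}(\operatorname{supp}(V+J''))$ and receives one symbol of advice.

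- If $T=T_j$, it is told so, and subtracts $T$.
- Otherwise $T$ precedes $T_j$, so some element of $T$ lies outside $\operatorname{supp}V$. The decoder is told which one and deletes a copy of it. This shrinks $J''$.

At most $r+Dr$ symbols are used, from an alphabet of size $D+1$. This proves the claim. The expectation is thus at most $e^{L/2}(2D+2)^{(D+1)r}\le e^{4D^2r}$. □

### Resampling the Record

The record can reveal a great deal about $N_0$. We define a *resampled process*, marked with primes, whose record reveals little. It starts from $N'_0=N_0$ and computes $T'_j,\tau'_j,N'_j$ by (3). It then draws $W'_j$ afresh from the conditional law of $W_j$ given $(H_{j-1},N_j)=(H'_{j-1},N'_j)$. As before, $R'_j$ is the union of the sets in the record.

By induction, $(H'_j,N'_j)$ has the law of $(H_j,N_j)$ for every $j$. In particular, $\tau'_j$ has the law of $\tau_j$.

**Lemma 5 (Information Bound).** *For admissible $r$, the mutual information satisfies $I(N_0;H'_r)\le2b/\eta$.*

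*Proof.* Write $\mathrm{Ent}$ for Shannon entropy in nats. All entropies below are finite. Let $I_j=I(T_j;N_j\mid H_{j-1})$.

Given $H'_{j-1}$, the multiset $N'_j$ is a function of $N_0$, and $W'_j$ depends on $N_0$ only through $N'_j$. The chain rule and the equality of laws give
$$I(N_0;H'_r)=\sum_{j\le r}I(N_j;W_j\mid H_{j-1})=(1-\eta)\sum_{j\le r}I_j.$$

Let $e_j=\mathrm{Ent}(N_j\mid H_j)$. Given $H_{j-1}$, the variables $N_{j-1}$ and $(T_j,N_j)$ determine each other, and the coin is independent of both. Hence
$$e_{j-1}=\mathrm{Ent}(T_j\mid H_{j-1})+\mathrm{Ent}(N_j\mid T_j,H_{j-1}),$$
$$e_j=\mathrm{Ent}(N_j\mid T_j,H_{j-1})+\eta I_j.$$
Subtracting and summing,
$$\eta\sum_jI_j=e_r-e_0+\sum_j\mathrm{Ent}(T_j\mid H_{j-1}).$$

We have $e_0\ge\mathbb E\ln(1/\hat\mu(N_0))-L$. Entropy is at most cross-entropy, so
$$e_r\le\mathbb E\ln\frac1{\hat\mu(N_r)}=\mathbb E\ln\frac1{\hat\mu(N_0)}+\sum_j\mathbb E\ln p^{T_j}.$$
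Independence of the coins also gives
$$(1-\eta)\sum_j\mathrm{Ent}(T_j\mid H_{j-1})\le\mathrm{Ent}(H_r),\qquad(1-\eta)\sum_j\mathbb E\ln p^{T_j}=\mathbb E\ln p^{K(H_r)}.$$
Combining these facts,
$$\eta\,I(N_0;H'_r)\le L+\mathbb E\ln\frac{p^{K(H_r)}}{P(H_r)}\le L+b\le2b.$$
The second inequality follows from Jensen's inequality and Lemma 4. □

### One Test Accepts Many Sets

A *random chain* is the chain $R_0,\dots,R_{r^*}$ of the greedy process with no conditioning. It can be generated from $r^*+1$ samples and $O(r^*n^D)$ value queries. Start from one sample, and after step $j$ retain an element of $T_j$ exactly when it belongs to a fresh sample. This is faithful because geometric variables are memoryless, and it makes sense for all $p_v\in[0,1]$.

Put $\alpha_0=(D+1)(1+5\eta)$.

**Lemma 6 (Shared Certificates).** *There is $\beta=\varepsilon^{O_{d,\gamma}(1)}\le\varepsilon$ with the following property. Let $t>0$, $A\subseteq\{f\le t\}$ and $\mu(A)>\varepsilon$. With probability at least $\beta$, a random chain has a prefix of admissible length whose test $\varphi$ at scale $t$ satisfies*
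$$\mu(\varphi\cap A)\ge\beta\qquad\text{and}\qquad\mu(\varphi\cap\{f>\alpha_0t\})\le\varepsilon\,\mu(\varphi\cap A).$$

*Proof.* We may assume $0<p_v<1$. Indeed, the hypothesis on $\mu(A)$ is strict, there are finitely many chains, and the conclusion consists of weak inequalities between continuous functions of $p$. So the general case follows by taking limits.

Run the greedy process on $A$. The kept gains sum to at most $f(\operatorname{supp}N_0)\le t$. Hence $\sum_j\mathbb E\tau_j\le t/(1-\eta)\le(1+2\eta)t$. By $(\ast)$, choose an admissible $r$ with $\mathbb E\tau_{r+1}\le\eta\sigma t/4$. Consider three events in the resampled process:

1. $\sum_{j\le r}\tau'_j\le(1+4\eta)t$;
2. $\tau'_{r+1}\le\sigma t$;
3. $p^{K(H'_r)}/P(H'_r)\le16e^b/\eta^2$.

By Markov's inequality, the first has probability at least $2\eta/(1+4\eta)\ge\eta$. The other two each fail with probability at most $\eta/4$, using Lemma 4 for the third. So all three hold with probability at least $\eta/2$.

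These are conditions on the pair $(N_0,H'_r)$, because a start and a record determine the replay of (3). Let $q$ be the probability that they hold when the start and the record are drawn independently from their marginal laws. The data processing inequality gives
$$\frac\eta2\ln\frac1q-\ln2\le I(N_0;H'_r).$$
By Lemma 5, $q\ge\lambda^5$.

Call a record *good* if the three conditions hold with probability at least $q/2$ over an independent start. Good records have $P$-probability at least $q/2$. The unconditioned process therefore produces one with probability at least $\varepsilon q/2\ge\lambda^6$.

Fix a good record, with chain $R_0,\dots,R_r$ and test $\varphi$. When the conditions hold, the supports of the replayed multisets form an accepting run, since rounding adds at most $r\sigma t\le\eta t$. Thus $\mu(\varphi\cap A)\ge\varepsilon q/2\ge\lambda^6$.

It remains to bound false acceptances. Let $\mathcal A=\{Y:f(R_r\cup Y)\le t\}$. Whenever the greedy process on $A$ produces this record, $\operatorname{supp}(N_0-K)\in\mathcal A$. By (4), the third condition and (2),
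$$\mu(\mathcal A)\ge\varepsilon\eta^2e^{-b}/16\ge\lambda.$$
Suppose $\varphi$ accepts $X$ and $f(X)>\alpha_0t$. By Lemma 2, the accepting run ends in a set $X_r$ with
$$F=f(R_r\cup X_r)>(1+5\eta)t\ge\frac t{1-\eta}\qquad\text{and}\qquad\tau(X_r|R_r)\le\sigma F.$$
Apply Lemma 3 with $a=t$, $s=\sigma$ and $\theta=\eta$. Such sets $X$ have measure at most $\lambda^8/\lambda\le\varepsilon\lambda^6$. Finally, take $\beta$ to be the value of $\lambda^6$ at $r=r^*$. □

## Putting Everything Together: Learning within a Constant Factor

We combine tests by greedy covering, as in the learning of decision lists (Rivest 1987). Fix the target factor $\alpha$. A *rule* $(\varphi,y)$ predicts $y$ on the family $\varphi$. There are two kinds.

- An *upper rule* covers $X\in\varphi$ if $y\le f(X)$, and errs on $X\in\varphi$ if $f(X)>\alpha y$. A list of upper rules predicts the smallest applicable $y$.
- A *lower rule* covers $X\in\varphi$ if $f(X)\le\alpha y$, and errs on $X\in\varphi$ if $f(X)<y$. A list of lower rules predicts the largest applicable $y$.

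If no rule applies, the list predicts 0. For either kind, $h(X)\le f(X)\le\alpha h(X)$ holds whenever some rule covers $X$ and none errs on it.

A *$\beta$-generator* is a randomized procedure that outputs rules of one fixed kind and has the following guarantee. For every family $U$ with $\mu(U)>\varepsilon$, with probability at least $\beta^2$, some output rule covers measure $c\ge\beta$ within $U$ and errs on measure at most $\varepsilon c$.

> **Algorithm 1: Learning by covering.**
>
> Let $\delta'=\beta\delta/6$ and start with an empty list. Repeat at most $3/\beta$ times:
>
> 1. Let $\mathcal P$ collect the outputs of $\lceil\beta^{-2}\ln(1/\delta')\rceil$ calls to the generator.
> 2. Draw $O(\ln(|\mathcal P|/\delta')/(\beta\varepsilon)^2)$ fresh samples. For each rule in $\mathcal P$, let $\hat c$ be the fraction that it covers and the list does not. Let $\hat e$ be the fraction on which it errs.
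> 3. If some rule has $\hat c\ge3\beta/4$ and $\hat e\le2\varepsilon\hat c$, add one such rule to the list. Otherwise stop.
>
> Output the prediction of the list.

**Lemma 7.** *Given a $\beta$-generator, Algorithm 1 has error at most $4\varepsilon$ with probability at least $1-\delta$.*

*Proof.* By Hoeffding's inequality and a union bound, with probability $1-\delta$ two things hold in every round. All estimates are within $\beta\varepsilon/8$ of the true measures $c$ and $e$. And if the uncovered family has measure above $\varepsilon$, then $\mathcal P$ contains a rule as promised, which passes step 3.

Every added rule has $c\ge\beta/2$ and $e\le2\varepsilon c+3\beta\varepsilon/8\le3\varepsilon c$. The newly covered families are disjoint. So at most $2/\beta$ rules are added, and together they err on measure at most $3\varepsilon$. When the algorithm stops, measure at most $\varepsilon$ is uncovered. □

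**Theorem 2 (Constant-Factor Learnability).** *Fix $d$ and $\gamma$. Under product distributions, $\mathcal G_d$ is PMAC-learnable with:*

- *approximation factor $d+2+\gamma$, and*
- *$(n/\varepsilon)^{O_{d,\gamma}(1)}\log(1/\delta)$ samples.*

*For $\mathcal F_d$, the number of samples is $n^{d+1}(\log(n)/\varepsilon)^{O_{d,\gamma}(1)}\log(1/\delta)$. The hypothesis can be evaluated in polynomial time. With value queries, it can also be found in time $\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))$.*

*Proof.* Partition the sets into *levels*: the family $\{f=0\}$, and the families $\{t/(1+\eta)<f\le t\}$ for integer powers $t$ of $1+\eta$. The function $g$ takes at most $|\mathcal T|$ values. By (1), at most $\Lambda=O(n^D\log(n)/\eta)$ levels are nonempty. For $f\in\mathcal F_d$, any two nonzero values have ratio at most $n+1$, so we can take $\Lambda=O(\log(n)/\eta)$.

Use Definition 3 and Lemma 6 with $\varepsilon'=\varepsilon/\Lambda$ in place of $\varepsilon$, and let $\beta\le\varepsilon'$ be the resulting parameter. The generator draws a sample. If the label is positive, let $t$ be the scale of its level. The generator outputs these upper rules:

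- $(\varphi,t/(1+\eta))$ for every test $\varphi$ at scale $t$, if the label is positive;
- $(\varphi_{\mathcal Z},0)$ for every $\mathcal Z\subseteq\mathcal T$, where $\varphi_{\mathcal Z}$ consists of the sets all of whose subsets in $\mathcal T$ belong to $\mathcal Z$.

Suppose $\mu(U)>\varepsilon$. Then $U$ meets some level in a family $A$ with $\mu(A)>\varepsilon'$. If this is the zero level, take $\mathcal Z=\{T\in\mathcal T:f(T)=0\}$. By (1), $\varphi_{\mathcal Z}=\{f=0\}$, so this rule covers $A$ and never errs.

Otherwise the sample has the right scale with probability at least $\beta$. Lemma 6 then supplies the required rule, because
$$(1+\eta)\alpha_0\le(D+1)(1+7\eta)\le d+2+\gamma.$$
So we have a $\beta$-generator. Lemma 7, applied with $\varepsilon/4$, gives the error guarantee. The count of tests gives the sample bounds.

With value queries, the generator outputs only the correct $\varphi_{\mathcal Z}$ and the tests of the admissible prefixes of one independent random chain. By Lemma 6 it still succeeds with probability at least $\beta^2$, and it now runs in polynomial time. □

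On $\mathcal F_d$, the exponent $d+1$ of $n$ is optimal by Corollary 2 of Zhang (2019). The factor must also grow linearly with $d$.

**Theorem 3 (A Linear Factor Is Necessary).** *Let $d\ge2$ and $1\le\alpha<1+\lfloor d/2\rfloor/2$. For every integer $j\ge2$ there is $\varepsilon>0$ such that PMAC-learning $\mathcal F_d$ with factor $\alpha$ under product distributions requires $\Omega(n^j/\log n)$ samples and value queries in total.*

Since $j$ is arbitrary and $\varepsilon$ does not depend on $n$, this excludes every bound polynomial in $n$ and $1/\varepsilon$. Theorems 2 and 3 together give Theorem 1. The proofs of Theorems 3–6 follow the references.

## Efficient Learning from Random Samples

We now bound the running time when value queries are unavailable. First, Zhang's theorem can be improved in its class, its factor and its sample size while keeping polynomial time.

**Theorem 4.** *Under product distributions, $\mathcal G_d$ is PMAC-learnable with factor $32(d+1)\ln(6/\varepsilon)$ from $\ell=O((n^{d+1}+\log(1/\delta))/\varepsilon)$ samples, in time polynomial in $\ell$.*

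Second, quasi-polynomial time gives a factor arbitrarily close to 1. For fixed $\varepsilon$, this time is polynomial.

**Theorem 5.** *Under product distributions, $\mathcal G_d$ is PMAC-learnable with factor $1+\gamma$ from random samples in time $n^{O_{d,\gamma}(\log(1/\varepsilon))}\mathrm{polylog}(1/\delta)$.*

Finally, we give evidence that the exponent must grow in this way. A *statistical query* of tolerance $\xi$ specifies a function $\psi$ with values in $[-1,1]$ and receives $\mathbb E\,\psi(X,f(X))$ up to additive error $\xi$.

**Theorem 6.** *For every $\alpha\ge1$ there is $c>0$ such that the following holds for all small $\varepsilon$ and all $n$ large in terms of $\alpha$ and $\varepsilon$. If an algorithm PMAC-learns $\mathcal F_1$ with factor $\alpha$ under product distributions using only $Q$ statistical queries of tolerance $\xi$, then $Q/\xi^2\ge n^{c\log(1/\varepsilon)}$.*

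## References

Alweiss, R.; Lovett, S.; Wu, K.; and Zhang, J. 2021. Improved bounds for the sunflower lemma. *Annals of Mathematics* 194.

Balcan, M.-F., and Harvey, N. J. A. 2011. Learning submodular functions. In *STOC*. Full version: arXiv:1008.2159.

Blum, A.; Furst, M.; Jackson, J.; Kearns, M.; Mansour, Y.; and Rudich, S. 1994. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *STOC*.

Bollobás, B., and Thomason, A. 1987. Threshold functions. *Combinatorica* 7.

Bousquet, O.; Hanneke, S.; Moran, S.; and Zhivotovskiy, N. 2020. Proper learning, Helly number, and an optimal SVM bound. In *COLT*.

Chen, W.; Teng, S.-H.; and Zhang, H. 2019. Capturing complementarity in set functions by going beyond submodularity/subadditivity. In *ITCS*.

Feige, U., and Izsak, R. 2013. Welfare maximization and the supermodular degree. In *ITCS*.

Feldman, V., and Kothari, P. 2014. Learning coverage functions and private release of marginals. In *COLT*.

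Feldman, V.; Kothari, P.; and Vondrák, J. 2017. Tight bounds on $\ell_1$ approximation and learning of self-bounding functions. In *ALT*.

Feldman, V.; Perkins, W.; and Vempala, S. 2015. On the complexity of random satisfiability problems with planted solutions. In *STOC*.

Feldman, V., and Vondrák, J. 2016. Optimal bounds on approximation of submodular and XOS functions by juntas. *SIAM Journal on Computing* 45.

Gupta, A.; Hardt, M.; Roth, A.; and Ullman, J. 2011. Privately releasing conjunctions and the statistical query barrier. In *STOC*.

Kleitman, D. J., and Winston, K. J. 1982. On the number of graphs without 4-cycles. *Discrete Mathematics* 41.

Moser, R. A., and Tardos, G. 2010. A constructive proof of the general Lovász local lemma. *Journal of the ACM* 57.

Park, J., and Pham, H. T. 2024. A proof of the Kahn–Kalai conjecture. *Journal of the AMS* 37.

Rivest, R. L. 1987. Learning decision lists. *Machine Learning* 2.

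Talagrand, M. 1995. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS* 81.

Zhang, H. 2019. Learning set functions with limited complementarity. In *AAAI*, 5749–5756.

## Omitted Proofs

***Proof of Theorem 3.*** Since $\mathcal F_{d-1}\subseteq\mathcal F_d$, assume that $d$ is even. As in Theorem 9 of Chen, Teng, and Zhang (2019), we bound the width by making the largest marginal recur periodically.

Let $\mathcal H$ be a $j$-uniform hypergraph on $[n]$. Let $\omega(S)$ be the largest size of a subset of $S$ all of whose $j$-subsets are edges. Adding a new element increases $u(S)=|S|+\omega(S)$ by 1 or 2.

Define $\Gamma(0)=0$. Let $\Gamma(i+1)-\Gamma(i)$ be 1 if $i\bmod(d+2)\in\{3,5,\dots,d+1\}$, and 0 otherwise. Set
$$f(S)=|S|-\Gamma(u(S)).$$
No two consecutive increments of $\Gamma$ equal 1, so all marginals of $f$ are 0 or 1. Moreover, $f(v|S)=1$ whenever $v\notin S$ and $u(S)\bmod(d+2)\in\{0,1\}$.

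Suppose $v$ and $S$ witness a supermodular set $T$ with $|T|>d$. Then $v\notin S\cup T$, the sets $S$ and $T$ are disjoint, and $f(v|S\cup T')=0$ for all $T'\subsetneq T$. Follow a chain of such sets $T'$ of sizes $0,\dots,d$. The $d+1$ values of $u(S\cup T')$ increase in steps of 1 or 2 and avoid the residues 0 and 1. They must therefore lie in one interval of $d$ integers, which is impossible. So $f\in\mathcal F_d$.

We have $\Gamma(i)=id/(2d+4)+O(d)$. A set $S$ of size $k\ge j$ has $\omega(S)=k$ if it is complete, and $\omega(S)=j-1$ if it contains no edge. Its values in the two cases are
$$\frac{2k}{d+2}+O(d)\qquad\text{and}\qquad\frac{k(d+4)}{2d+4}+O(d+j).$$
The second divided by the first tends to $1+d/4$. Fix $k$ for which this ratio exceeds $\alpha$.

Choose $\mathcal H$ uniformly at random and fix a hypothesis $h$. For each $k$-set, designate one of the two cases in which $h$ is wrong on it. That case occurs with probability $\pi=2^{-\binom kj}$. Changing one edge changes the fraction of $k$-sets in their designated case by at most $\binom kj/\binom nj$. By the bounded differences inequality, this fraction exceeds $\pi/2$ except with probability $e^{-\Omega(n^j)}$.

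Take $p_v=1/n$ for all $v$. For large $n$, $\Pr[|X|=k]\ge1/(3k!)$. With $\varepsilon=\pi/(6k!)$, a fixed $h$ thus has error at most $\varepsilon$ with probability $e^{-\Omega(n^j)}$.

Now fix the learner's coins and its unlabeled samples, which are independent of $\mathcal H$. If it sees $\ell$ labels, it has at most $(n+1)^\ell$ possible outputs. Its success probability is at most $(n+1)^\ell e^{-\Omega(n^j)}$, and the bound follows. □

***Proof of Theorem 4.*** We obtain error $6\varepsilon$ and factor $32DL$, and then replace $\varepsilon$ by $\varepsilon/6$. Given samples $S_1,\dots,S_\ell$, let $a$ be the $\lceil2\varepsilon\ell\rceil$-th smallest label. Define
$$h_0(X)=\max_{T\in\mathcal T,\ T\subseteq X}\ \min\{f(S_i):T\subseteq S_i\},\qquad h=\max(a,h_0).$$
An empty minimum is $\infty$. We count infinite predictions as errors, so they can be replaced by 0. Monotonicity gives $h_0\ge g$. Chernoff bounds at the $\varepsilon$- and $4\varepsilon$-quantiles show that, with probability $1-\delta/2$,
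$$\mu(f\le a)\ge\varepsilon\qquad\text{and}\qquad\mu(f<a)\le4\varepsilon.$$

To bound $\mu(h_0>f)$ we use the stable compression argument of Bousquet et al. (2020). Let $k=|\mathcal T|$, and split the samples into $2k$ equal blocks. Some $k$ blocks contain a minimizer for every $T$ that has one, and these blocks alone produce $h_0$. Also $h_0(S_i)\le f(S_i)$ for all $i$.

For a fixed choice of $k$ blocks, the probability that their hypothesis exceeds $f$ on measure above $\varepsilon$, but on none of the other samples, is at most $e^{-\varepsilon\ell/2}$. Hence $\mu(h_0>f)\le\varepsilon$ except with probability $4^ke^{-\varepsilon\ell/2}\le\delta/2$.

Finally, suppose $f(X)>32DL\,h(X)$. Then $a\le f(X)/2$ and $\tau(X|\emptyset)\le g(X)\le f(X)/(32DL)$. Lemma 3, with $R=\emptyset$, $\theta=1/2$ and $s=1/(32DL)$, bounds the measure of these sets by $e^{-2L}/\varepsilon=\varepsilon$. The three errors sum to at most $6\varepsilon$. □

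Theorem 5 rests on the following counterpart of Lemma 6.

**Lemma 8.** *Let $A\subseteq\{f>0\}$ and $\mu(A)>\varepsilon$. There are a set $R$ with $|R|\le Dr^*$ and a value $t>0$ of $f$ such that*
$$c:=\mu\{X\in A:R\subseteq X,\ f(X)\le t\}\ge\varepsilon|\mathcal T|^{-r^*}/32$$
*and*
$$\mu\{X:R\subseteq X,\ f(X)\le(1-\eta)t\}\le\varepsilon c.$$

*Proof.* As in Lemma 6, assume $0<p_v<1$. Run the greedy process on $A$ without skipping, and let $X=\operatorname{supp}N_0$. Then $\sum_j\tau_j/f(X)\le1$. By $(\ast)$ and Markov's inequality, some admissible $r$ has $\tau_{r+1}\le\sigma f(X)$ with probability at least $3/4$. By Lemma 4, $p^K/P(H_r)\le16e^b$ with probability at least $3/4$.

It follows that the records $H$ satisfying
$$p^K/P(H)\le16e^b\qquad\text{and}\qquad\Pr[\tau_{r+1}\le\sigma f(X)\mid H_r=H]\ge1/4$$
have total probability at least $1/4$. Choose one with $P(H)\ge|\mathcal T|^{-r}/4$, and let $R$ be the union of its entries.

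Let $t$ be an attained median of $f(X)$ on the event $\{H_r=H,\ \tau_{r+1}\le\sigma f(X)\}$. The parts of this event with $f(X)\le t$ and with $f(X)\ge t$ each have probability at least $P(H)/8$. The first part gives $c\ge\varepsilon P(H)/8$, as required.

Since $N_0-K=N_r$, inequalities (4) and (2) show that both families
$$\{Z:R\cup Z\in A,\ f(R\cup Z)\le t\},$$
$$\{Z:f(R\cup Z)\ge t,\ \tau(Z|R)\le\sigma f(R\cup Z)\}$$
have measure at least $\varepsilon e^{-b}/128\ge\lambda$. Lemma 3, applied to the second family, gives $\mu\{Y:f(R\cup Y)\le(1-\eta)t\}\le\lambda^7$.

A draw from $\mu$ conditioned on containing $R$ has the law of $R\cup Y$ with $Y\sim\mu$. Hence $c\ge p^R\lambda$, while the second measure in the statement is at most $p^R\lambda^7\le\varepsilon c$. □

***Proof of Theorem 5.*** Use Lemma 8 with $\varepsilon/2$ in place of $\varepsilon$, and let $\beta$ be its lower bound on $c$. The generator draws a sample $S$. It outputs the lower rule $(2^{[n]},0)$, together with the lower rules
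$$\big(\{X:R\subseteq X\},\ (1-\eta)f(S)\big)\qquad\text{for all }|R|\le Dr^*.$$

Suppose $\mu(U)>\varepsilon$. If $U$ contains zeros of $f$ of measure above $\varepsilon/2$, the first rule covers them and never errs.

Otherwise apply Lemma 8 to $A=U\cap\{f>0\}$. Its two inequalities show that $(1-\eta)t<f(S)\le t$ with probability at least $(1-\varepsilon)\beta\ge\beta^2$. In that case $y=(1-\eta)f(S)$ satisfies $t/(1+\gamma)\le y\le(1-\eta)t$. The rule for $R$ then covers measure at least $c$ within $U$ and errs on measure at most $\varepsilon c$.

So this is a $\beta$-generator for $\alpha=1+\gamma$. Both $1/\beta$ and the number of rules are $n^{O_{d,\gamma}(\log(1/\varepsilon))}$. Apply Lemma 7 with $\varepsilon/4$. □

***Proof of Theorem 6.*** We adapt the matroids of Balcan and Harvey (2011) to a linear code, and hide the code as in planted constraint satisfaction (Feldman, Perkins, and Vempala 2015). The last step is the orthogonality argument of Blum et al. (1994).

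*The code.* Let $m=\lceil2\alpha\rceil$, and fix a prime $q\ge2^{16m^2}$. Let $s$ be the largest integer for which $k=8m^2s$ satisfies $(eq)^{-k}\ge3\varepsilon$. Then $s=\Theta_\alpha(\log(1/\varepsilon))$ and $q^s\ge4^k$.

Draw $w,w_1,\dots,w_{2s}$ uniformly from $\mathbb F_q^k$, and let $C$ be the span of $w_1,\dots,w_{2s}$. The probability that some nontrivial combination of all $2s+1$ vectors has more than $4s$ zeros is at most $q^{2s+1}2^kq^{-4s}\le2^{-k}$. The probability that $C^\perp$ contains a nonzero vector of weight at most $s$ is at most $2^kq^sq^{-2s}\le2^{-k}$. Fix a choice avoiding both events. Then any two words in $C\cup\{w\}$ agree in at most $4s$ places.

*A submodular function.* Identify a word $z$ with $\{(i,z_i):i\in[k]\}$. For $J\subseteq C$, let $A(J)$ be the union of its words. Put $\phi(x)=2sx(4m-x)$, which increases on $[0,2m]$. For $S\subseteq[k]\times\mathbb F_q$, define
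$$f_0(S)=\min\Big\{\phi(m),\ \min_{J\subseteq C,\ |J|\le2m}\big(\phi(|J|)+|S\setminus A(J)|\big)\Big\}.$$
This function is monotone, is 1-Lipschitz, takes values in $\{0,\dots,k\}$, and is invariant under translation by codewords.

We check submodularity for two sets $S,S'$. If either has value $\phi(m)$, the inequality follows from monotonicity. Otherwise their minimizers $I,J$ have size below $m$. Counting element by element,
$$|S\setminus A(I)|+|S'\setminus A(J)|\ge|(S\cup S')\setminus A(I\cup J)|+|(S\cap S')\setminus(A(I)\cap A(J))|.$$
In addition,
$$\phi(|I|)+\phi(|J|)-\phi(|I\cup J|)-\phi(|I\cap J|)=4s\,|I\setminus J|\,|J\setminus I|\ge|(A(I)\cap A(J))\setminus A(I\cap J)|.$$
Adding the two gives $f_0(S)+f_0(S')\ge f_0(S\cup S')+f_0(S\cap S')$.

A codeword has value at most $\phi(1)\le k/m$. Since $\phi(x)\ge4sx$ on $[0,2m]$, the word $w$ has value $\phi(m)=3k/4$.

*The targets.* Let $M$ be the largest power of $q$ with $kM\le n$. Form $k$ groups of elements, each a copy of the $\mathbb F_q$-vector space of size $M$. Each of these elements appears with probability $1/M$, and leftover elements are ignored.

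A *secret* is a tuple $a=(a_1,\dots,a_k)$ of nonzero vectors. Define $E_a(S)\subseteq[k]\times\mathbb F_q$ group by group. Group $i$ contributes:

- nothing, if $S$ misses it;
- the pair $(i,\langle a_i,x_i\rangle)$, if $S$ meets it in the single element $x_i$;
- all of $\{i\}\times\mathbb F_q$, if $S$ meets it in two or more elements.

Set $f_a(S)=1+f_0(E_a(S))/q$. This function is monotone and 1-Lipschitz, with minimum 1.

To bound its width, consider $f_a(v|S\cup T)$. It vanishes if $S\cup T$ has at least two elements in the group of $v$. Otherwise let $T'$ be the part of $T$ in that group, so $|T'|\le1$. Then $v$ adds the same pairs to $E_a(S\cup T')$ as to its superset $E_a(S\cup T)$. Submodularity gives $f_a(v|S\cup T)\le f_a(v|S\cup T')$. Thus $f_a\in\mathcal F_1$.

For small $\varepsilon$, the labels given by $w$ and by the zero word have ratio at least $(q+3k/4)/(q+k/m)>\alpha$.

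*Orthogonality.* Each group has at least $M/q$ lines through the origin. Choosing greedily, we obtain a family $\mathcal S$ of at least $2^{-k}(M/q)^{s+1}$ secrets, any two of which are parallel in at most $s$ coordinates.

Let $\Pi(X)$ specify which groups meet $X$ in zero, one or more elements. Given $\Pi$, the values $\langle a_i,x_i\rangle$ in the singleton groups are independent and uniform. So the conditional law $P_\Pi$ of the label does not depend on $a$. For each of the $k+1$ possible labels $y$, define
$$u_a(X,y)=\mathbf 1[f_a(X)=y]-P_{\Pi(X)}(y).$$
Use the inner product $\langle u,u'\rangle=\sum_y\mathbb E[u(X,y)u'(X,y)]$. Then $\|u_a\|\le1$.

Fix $\Pi$ and $y$. As a function of the values $\langle a_i,x_i\rangle$, the function $u_a$ has mean zero and is invariant under $C$. Its Fourier expansion in the $x_i$ therefore uses only frequencies $(\chi_ia_i)_i$ with $0\ne\chi\in C^\perp$ supported on the singleton groups. Each such $\chi$ has weight above $s$, so distinct secrets in $\mathcal S$ share no frequency. Hence the $u_a$ are orthogonal. By Bessel's inequality, every query satisfies
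$$\sum_{a\in\mathcal S}\langle\psi,u_a\rangle^2\le k+1.\tag{5}$$

*The adversary.* The *reference value* of a query is its expectation when the label is redrawn from $P_{\Pi(X)}$. It differs from the true value by $\langle\psi,u_a\rangle$. The oracle returns the reference value whenever the tolerance permits. Fix the learner's coins, and let $h$ be its output on reference answers. By (5), it receives exactly these answers for all but $(k+1)Q/\xi^2$ secrets.

With probability at least $e^{-k}$, all groups are singletons. The redrawn label then takes each of the two separated values with probability at least $q^{-k}$, and $h(X)$ cannot approximate both. So the reference error of $h$ is at least $3\varepsilon$. Applying (5) to the error indicator, the true error is at least $2\varepsilon$ for all but $(k+1)/\varepsilon^2$ secrets.

Success with probability $1/2$ on a uniformly random secret therefore requires
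$$(k+1)\big(Q/\xi^2+\varepsilon^{-2}\big)\ge|\mathcal S|/2=\Omega_{\alpha,\varepsilon}(n^{s+1}).$$
For large $n$, this gives $Q/\xi^2\ge n^s$. □
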